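# Inverse Second-Order Extended Kalman Filter: Stability under Detectability and Optimality at a Sharp Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse second-order extended Kalman filter (I-SOEKF) lets a defender infer the estimate that an adversary computes with a forward SOEKF. The available stability theorem for this pair assumes that the errors remain small and the covariances remain bounded, imposes rank and noise conditions, and omits the defender's error in the adversary's gain. We prove stability of the filters as they are implemented, under Gaussian noise. Apart from bounds on derivatives, we require only that the linearization along the true trajectory be detectable and stabilizable, and that the curvature $\eta$ of the model be small in units of the noise. We then show that the I-SOEKF's Gaussian is within Wasserstein distance $O(\eta)$ of the exact posterior of the adversary's estimate. Hence its mean-squared error is within $O(\eta^2)$ of the minimum. Both rates are sharp. The guarantees hold until a loss of lock, which takes exponentially long, and for all time if the model is nearly affine. With one added projection, they hold for all time whenever the forward filter is stable. Without it, the inverse filter can diverge even against a stable linear Kalman filter.

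*Index Terms:* Counter-adversarial systems, detectability, inverse filtering, second-order filters, stochastic stability.

## I. Introduction

In *inverse cognition* [1], an 'adversary' tracks a 'defender' with a (forward) stochastic filter and acts on the resulting estimate. The defender, which knows its own state, sees these actions in noise and tries to recover that estimate. For linear Gaussian models, the exact solution is the inverse Kalman filter (I-KF) [1]. Singh, Chattopadhyay and Mishra extended it to non-linear models through the inverse extended Kalman filter (I-EKF) [2] and its second-order version, the I-SOEKF [3].

The main theoretical result of [3], Theorems 1 and 2 there, is that the errors of the forward and inverse SOEKF are exponentially bounded in mean square. It follows the bounded non-linearity approach of [4] and has four limitations. First, it presupposes that the errors never leave a fixed ball, an event of probability zero under Gaussian noise (Remark 3). Second, it assumes two-sided bounds on both filter covariances, an invertible Jacobian, and a rank condition that needs at least as many measurements as states. Its noise condition also forces the linearized dynamics to be stable without any filtering (Remark 2). Third, the inverse error dynamics that it analyzes contain the adversary's true gain, which the defender does not know. Fourth, boundedness says little about accuracy, since a defender that merely reports its own state also has a bounded error.

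The same form of SOEKF guarantee appears in the later thesis [5]. Conditional boundedness results exist for inverse sigma-point filters [6], [7], and the inverse particle filter converges to the optimal one as the number of particles grows [8]. For forward filters, Song and Grizzle [9] proved local convergence of the noise-free EKF without assuming covariance bounds. Picard [10] studied the efficiency of the continuous-time EKF in small noise. Unconditional time-uniform bounds are known for linear measurements under contraction conditions [11], [12]. Recently, Del Moral and Gerber [13] bounded the total variation error of a linearized KF by $O(\kappa\log(1/\kappa))$ uniformly in time, where $\kappa$ is the oscillation of the Jacobian. That result uses non-degenerate process noise and a linear observation of full column rank. These works do not cover the inverse problem. There, the process noise is generally singular, the observations may be uninformative, and the transition depends on a hidden covariance.

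This paper makes the following contributions.

**1) Stability from conditions on the model.** We bound the errors and covariances of both filters up to a loss of lock, and we find the exponential order of the time to that event (Theorems 1 and 2). No invertibility, rank or covariance hypothesis is used, no observability of the actions is needed, and no term is neglected.

**2) Optimality at a sharp rate.** We show that the I-SOEKF approximates the exact posterior, with constants independent of time and without a logarithmic loss (Theorem 3). This is our main result. We know of no earlier optimality guarantee for a non-linear inverse filter of Kalman type.

**3) Guarantees for all time.** We show that forward stability alone does not imply stability of the I-SOEKF. After one projection step is added, it implies both stability and optimality for all time (Theorem 4).

Section II gives the model and Section III recalls the filters. Section IV states the guarantees, and Section V shows by examples that they are sharp. Section VI concludes, and the proofs are in the appendices.

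We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of a matrix or bilinear map. The Jacobian and second derivative of a map $\psi$ are $\nabla\psi$ and $\nabla^2\psi$, and $\preceq$ is the positive semidefinite order. The quadratic Wasserstein distance is $\mathcal W$, and $\mathrm{KL}$ is relative entropy. A matrix sequence $\{M_k\}$ is *$(\beta,\lambda)$-stable* if $\|M_{k-1}\cdots M_j\|\le\beta\lambda^{k-j}$ for all $j\le k$ for which the product is defined.

## II. Desiderata for Inverse Cognition

As in [3], the defender's state $x_k\in\mathbb R^n$, the adversary's observation $y_k\in\mathbb R^p$ and the defender's observation $a_k\in\mathbb R^{n_a}$ satisfy

$$x_{k+1}=f(x_k)+w_k,\qquad y_k=h(x_k)+v_k,\qquad a_k=g(\hat x_k)+\epsilon_k,\qquad k\ge0,\tag{1}$$

where $\hat x_k$ is the adversary's estimate. The maps $f,h,g$ are twice continuously differentiable. The noises $w_k\sim\mathcal N(0,Q)$, $v_k\sim\mathcal N(0,R)$ and $\epsilon_k\sim\mathcal N(0,\bar R)$ are all independent. We take $R,\bar R\succ0$, while $Q$ may be singular. All initial values are deterministic.

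The defender's estimate of $\hat x_k$ is $z_k$. We write

$$e_k=\hat x_k-x_k,\qquad u_k=z_k-x_k,\qquad \bar e_k=\hat x_k-z_k=e_k-u_k,$$

so that $e_k$ and $\bar e_k$ are the forward and inverse errors. The total initial error is $d=\|e_0\|+\|\bar e_0\|$.

## III. Forward and Inverse SOEKF

We use the one-step prediction formulation, which is the one analyzed in [3]. For a map $\psi$ and $\Sigma\succeq0$, its second-order terms are

$$[b_\psi(x,\Sigma)]_i=\tfrac12\mathrm{Tr}\big(\nabla^2\psi_i(x)\Sigma\big),\qquad [\Omega_\psi(x,\Sigma)]_{i,j}=\tfrac12\mathrm{Tr}\big(\nabla^2\psi_i(x)\Sigma\nabla^2\psi_j(x)\Sigma\big).$$

They are the mean and covariance of $\frac12\nabla^2\psi(x)[\xi,\xi]$ for $\xi\sim\mathcal N(0,\Sigma)$. Therefore

$$\|b_\psi\|\le\|\nabla^2\psi(x)\|\,\mathrm{Tr}\,\Sigma,\qquad 0\preceq\Omega_\psi\preceq\|\nabla^2\psi(x)\|^2(\mathrm{Tr}\,\Sigma)^2I.\tag{2}$$

A *Riccati step* with data $(F,H,Q,R,\Omega)$, where $\Omega\succeq0$ has blocks $\Omega^{ij}$, maps $\Sigma$ to a gain $K$ and a covariance $\Sigma^+$:

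$$S=H\Sigma H^T+R+\Omega^{22},\quad K=(F\Sigma H^T+\Omega^{12})S^{-1},\quad \Sigma^+=F\Sigma F^T+Q+\Omega^{11}-KSK^T.\tag{3}$$

For an arbitrary gain $D$, define

$$J(D,\Sigma)=(F-DH)\Sigma(F-DH)^T+Q+DRD^T+[I,\,-D]\,\Omega\,[I,\,-D]^T.$$

Expanding gives $J(D,\Sigma)=\Sigma^++(D-K)S(D-K)^T$. Hence

$$\Sigma^+=J(K,\Sigma)\preceq J(D,\Sigma)\quad\text{for every }D.\tag{4}$$

### A. Forward filter

Let $F_k=\nabla f(\hat x_k)$ and $H_k=\nabla h(\hat x_k)$. The adversary obtains $(K_k,\Sigma_{k+1})$ from $\Sigma_k$ by the step with data $(F_k,H_k,Q,R,\Omega_{(f,h)}(\hat x_k,\Sigma_k))$, and sets

$$\hat x_{k+1}=f(\hat x_k)+b_f(\hat x_k,\Sigma_k)+K_k\big(y_k-h(\hat x_k)-b_h(\hat x_k,\Sigma_k)\big).\tag{5}$$

### B. Inverse filter

The defender knows neither $K_k$ nor $\Sigma_k$. As prescribed in [2], [3], it computes *replicas* $K'_k,\Sigma'_k$ by running the adversary's Riccati recursion at $z_k$ in place of $\hat x_k$. Its initial guess $\Sigma'_0$ need not equal $\Sigma_0$.

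Put $\varphi_k=f-K'_kh$. The defender obtains $(\bar K_k,\bar\Sigma_{k+1})$ from $\bar\Sigma_k$ by the step with data

$$\big(\nabla\varphi_k(z_k),\ \nabla g(z_k),\ K'_kRK_k'^T,\ \bar R,\ \bar\Omega_k\big),\qquad \bar\Omega_k=\Omega_{(\varphi_k,g)}(z_k,\bar\Sigma_k),$$

and sets

$$z_{k+1}=\varphi_k(z_k)+K'_kh(x_k)+b_{\varphi_k}(z_k,\Sigma'_k+\bar\Sigma_k)+\bar K_k\big(a_k-g(z_k)-b_g(z_k,\bar\Sigma_k)\big).\tag{6}$$

**Remark 1.** The proofs use the second-order terms only through (2), so these terms may be set to zero in either filter. All four theorems therefore hold for the I-EKF as well, and for the mismatched EKF/SOEKF pairs examined numerically in [3].

## IV. Stability Analyses

Let $F^\circ_k,H^\circ_k,G^\circ_k$ be the Jacobians of $f,h,g$ at the *true* state $x_k$. Fix $\beta\ge1$ and $\lambda_0\in(0,1)$. We assume that the following hold almost surely for all $k$.

**A1** (Detectability and stabilizability). The matrices $F^\circ_k,H^\circ_k,G^\circ_k,\Sigma_0,\Sigma'_0,\bar\Sigma_0$ have norm at most $\beta$. There are matrices $D_k,L_k$ of norm at most $\beta$, which may depend on the whole trajectory, such that $\{F^\circ_k-D_kH^\circ_k\}$ and $\{F^\circ_k+Q^{1/2}L_k\}$ are $(\beta,\lambda_0)$-stable.

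**A2** (Curvature). For some $\eta\in[0,\theta]$ and $\rho\in(0,\infty]$, each $\psi\in\{f,h,g\}$ satisfies

$$\|\nabla^2\psi(x)\|\le\eta,\qquad\|\nabla\psi(x)-\nabla\psi(x_k)\|\le\theta\qquad\text{whenever }\|x-x_k\|\le\rho.$$

A constant is *structural* if it depends only on $\beta,\lambda_0,Q,R,\bar R$ and the dimensions. Each theorem below asserts that there are structural constants $\theta,c,C>0$ and $\lambda\in(0,1)$ for which its statement holds. In particular, these constants do not depend on $k$, $\eta$, $\rho$ or $d$.

Two cases are of main interest. If all second derivatives are bounded by $\eta$, then A2 holds with $\rho=\theta/\eta$, however much the Jacobians vary globally. If the maps are nearly affine, then A2 holds with $\rho=\infty$.

### A. Forward SOEKF stability

The forward filter loses lock at $\tau_0=\inf\{k:\|e_k\|>\rho\}$. If $\rho=\infty$, then $\tau_0=\infty$.

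**Theorem 1** (Exponential boundedness of the forward error). *Let A1 and A2 hold for $f$ and $h$. Then $\|\Sigma_k\|\le C$ for $k\le\tau_0$, and for all $k\ge0$,*

$$\mathbb E\big[\|e_k\|^2\mathbf 1_{k\le\tau_0}\big]\le C\big(\lambda^k\|e_0\|^2+1\big).$$

*If $\|e_0\|\le c\rho$, then $\mathbb P(\tau_0\le k)\le2k\,e^{-c\rho^2}$.*

*Proof:* See Appendix A.

**Remark 2.** In [3, Theorem 1] it is assumed that $\|F_k\|\le\bar f$, $\|H_k\|\le\bar h$, $\underline\sigma I\preceq\Sigma_k\preceq\bar\sigma I$, $R\succeq\underline rI$ and $Q\succeq\underline qI$. Further, $\underline q$ must exceed a constant that is at least $2\bar f^2\bar\sigma^2\bar h^2/\underline r$. Dropping $\Omega$ from $J$ in (4) and minimizing over the gain then gives

$$\Sigma_{k+1}\succeq F_k\Sigma_kF_k^T+\big(\underline q-\bar f^2\bar\sigma^2\bar h^2/\underline r\big)I\succeq F_k\Sigma_kF_k^T+\tfrac12\underline qI.$$

So $\{F_k\}$ must itself be exponentially stable, which excludes even a random walk. In contrast, A1 admits unstable or singular $F^\circ_k$, singular $Q$, and $p<n$. We have not optimized $\theta$ and make no numerical comparison with the thresholds in [3].

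### B. Inverse SOEKF stability

Let $\tau=\inf\{k:\max(\|e_k\|,\|u_k\|)>\rho\}$.

**Theorem 2** (Exponential boundedness of the inverse error). *Let A1 and A2 hold. Then $\|\Sigma'_k\|,\|\bar\Sigma_k\|\le C$ for $k\le\tau$, and for all $k\ge0$,*

$$\mathbb E\big[\|\bar e_k\|^2\mathbf 1_{k\le\tau}\big]\le C\big(\lambda^kd^2+1\big).$$

*If $d\le c\rho$, then $\mathbb P(\tau\le k)\le2k\,e^{-c\rho^2}$.*

*Proof:* See Appendix B.

**Remark 3.** The exponent $\rho^2$ is of the right order. Let $Q\neq0$, $\rho<\infty$ and $d\le c\rho$. The noise $w_k$ is independent of the past and of $\hat x_{k+1}-f(x_k)$. Given these, $\|e_{k+1}\|>\rho$ has probability at least $\mathbb P(|\mathcal N(0,\|Q\|)|>\rho)$. Together with Theorem 2, this yields

$$\tfrac18e^{c\rho^2}\le\mathbb E\,\tau\le\mathbb E\,\tau_0\le e^{C(1+\rho^2)}.$$

In particular, the forward error leaves every ball almost surely.

### C. Inverse SOEKF optimality

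Let $\mathcal Y_k$ be the $\sigma$-field generated by the trajectory $\{x_j\}_{j\ge0}$ and by $a_0,\dots,a_{k-1}$. It contains everything that the I-SOEKF uses to compute $z_k$. Let $\pi_k$ be the exact conditional law of $\hat x_k$ given $\mathcal Y_k$ and $\{\tau>k\}$. When $\rho=\infty$, this is the ordinary posterior.

**Theorem 3** (Optimality of the I-SOEKF). *Let A1 and A2 hold, and put*

$$\mathcal B_k=C\big(\eta^2+\lambda^k(1+d)^4+\mathbb P(\tau\le k)\big).$$

*For all $k\ge0$,*

$$\mathbb E\Big[\mathcal W^2\big(\pi_k,\mathcal N(z_k,\bar\Sigma_k)\big)\mathbf 1_{k<\tau}\Big]\le\mathcal B_k.\tag{7}$$

*Consequently, every $\mathcal Y_k$-measurable estimator $\tilde z$ satisfies*

$$\mathbb E\big[\|\hat x_k-z_k\|^2\mathbf 1_{k<\tau}\big]\le\mathbb E\big[\|\hat x_k-\tilde z\|^2\mathbf 1_{k<\tau}\big]+\mathcal B_k,\tag{8}$$

*and the filter reports its own error correctly:*

$$\Big|\mathbb E\big[\|\bar e_k\|^2\mathbf 1_{k<\tau}\big]^{1/2}-\mathbb E\big[\mathrm{Tr}(\bar\Sigma_k)\mathbf 1_{k<\tau}\big]^{1/2}\Big|\le\mathcal B_k^{1/2}.\tag{9}$$

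*Proof:* See Appendix C.

**Remark 4** (Small noise). Let $f,h,g$ be fixed maps whose second derivatives are bounded by an arbitrary constant $\Lambda$. Multiply all noise covariances and initial covariances by $\delta$, and replace each $\psi$ by $\delta^{-1/2}\psi(\delta^{1/2}\,\cdot)$. This rescaling preserves the filters and the Jacobians, restores the original covariances, and gives $\eta=\Lambda\sqrt\delta$.

Suppose that A1 holds uniformly in small $\delta$. In the original units, the admissible initial error is then independent of $\delta$, and lock is lost by time $k$ with probability at most $2ke^{-c'/\delta}$ for some $c'>0$. After $O(\log(1/\delta))$ steps and up to time $e^{c'/(2\delta)}$, the in-lock mean-squared error is $O(\delta)$. It exceeds the minimum possible by only $O(\delta^2)$.

### D. Guarantees for all time

The defender knows $x_k$, so it can enforce $\|u_k\|\le\rho$. The *projected I-SOEKF* starts with $\|u_0\|\le\rho$ and replaces the output of (6) by the nearest point in the ball of radius $\rho$ about $x_{k+1}$.

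**Theorem 4** (Forward stability suffices after projection). *Let A1 hold. Suppose that $\|\nabla\psi\|\le\beta$ and $\|\nabla^2\psi\|\le\eta$ on $\mathbb R^n$ for $\psi\in\{f,h,g\}$, where $0<\eta\le\theta$. Run the projected I-SOEKF with $\rho=\theta/\eta$.*

*1) For all $k\ge0$,*

$$\mathbb E\|\bar e_k\|^2\le C\Big(1+\lambda^kd^2+\sum_{j\le k}\lambda^{k-j}\,\mathbb E\|e_j\|^2\Big).$$

*Hence the inverse error is exponentially bounded in mean square whenever the forward error is.*

*2) Suppose also that $\|\Sigma_k\|\le\beta$ almost surely and $\mathbb E\|e_k\|^4\le\beta$ for all $k$. Then (7)–(9) hold for all $k$ without the indicators, with $\pi_k$ the law of $\hat x_k$ given $\mathcal Y_k$ and $\mathcal B_k=C(\eta^2+\lambda^k(1+d)^4)$.*

*Proof:* See Appendix D.

## V. Examples

### A. The rates in Theorem 3 are sharp

Denote coordinates by superscripts. Take

$$f(x)=(0,\ x^{(1)},\ \eta\sin x^{(2)}),\qquad h(x)=x^{(1)},\qquad g=0,$$

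with $Q=\mathrm{diag}(1,0,0)$, $R=\bar R=1$, and all initial values zero. Any product of three Jacobians of $f$ vanishes, so A1 holds with $D_k=0$ and $L_k=0$. A2 holds with $\rho=\infty$ when $2\eta\le\theta$.

From (3), $K_k=K'_k=(0,\frac12,0)^T$ and $\bar K_k=0$ for $k\ge1$. For $k\ge2$, the $(2,2)$ entries of $\Sigma_k,\Sigma'_k,\bar\Sigma_k$ are $\frac12,\frac12,\frac14$, and $z^{(2)}_k=\frac12x^{(1)}_{k-1}\sim\mathcal N(0,\frac14)$. Then (5) and (6) give

$$\hat x^{(3)}_{k+1}=\tfrac34\eta\sin\big(z^{(2)}_k+\tfrac12v_{k-1}\big),\qquad z^{(3)}_{k+1}=\tfrac58\eta\sin z^{(2)}_k.$$

The posterior mean of $\hat x^{(3)}_{k+1}$ is $\frac34e^{-1/8}\eta\sin z^{(2)}_k$, and $\frac34e^{-1/8}\ne\frac58$. So the excess mean-squared error is at least a fixed multiple of $\eta^2$ at all times $k\ge3$.

Moreover, the posterior of this coordinate is $\eta$ times a bounded, non-degenerate law that does not depend on $\eta$. Such a law has positive $\mathcal W$-distance from the closed set of Gaussian laws. Hence *no* Gaussian filter improves the order in (7).

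### B. The projection in Theorem 4 cannot be dropped

Take the scalar model $f(x)=x/2$, $h(x)=x$, $Q=R=\bar R=1$, with $x_0=\hat x_0=z_0=0$. Start $\Sigma_k$ and $\Sigma'_k$ at their steady state. The forward filter is then a stable KF with constant gain $K$, and $A=\frac12-K\in(0,\frac12)$.

Start $\bar\Sigma_k$ at the steady state for $g'=-1$, $g''=0$. The corresponding inverse gain is $-\alpha$, where $\alpha=A\bar\Sigma_0/(1+\bar\Sigma_0)$. Put $\bar A=A-\alpha\in(0,\frac12)$ and $M=(2-\bar A)/\alpha$.

Choose a smooth $g_1$ with $g_1(t)=-t$ for $t\le\frac12$ and $g_1(t)=2^jM-t$ for $|t-2^j|\le2^j/8$, $j\ge0$. Interpolating so that $g_1(2t)=2g_1(t)$ for $t\ge1$ keeps $g_1'$ and $g_1''$ bounded. Let $g(t)=Tg_1(t/T)$. Then $g'$ is bounded independently of $T$, and $\eta=O(1/T)$. For large $T$, the model satisfies all the hypotheses of Theorem 4.

Now run the filter without projection, so that $z_1=-\alpha\epsilon_0$. Define

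$$t_1=z_1-T,\qquad t_{k+1}=\bar At_k+Kx_k-\alpha a_k.$$

By induction in (6), $z_k=2^{k-1}T+t_k$ as long as $|t_j|\le2^{j-4}T$ for $1\le j<k$.

Condition on $\{|t_1|\le1\}$, which has positive probability and depends only on $\epsilon_0$. The second moments of $t_k$ are then bounded uniformly in $k$ and $T$. By Chebyshev's inequality and a union bound, $|t_k|\le2^{k-4}T$ for all $k$ with conditional probability $1-O(T^{-2})$. Since $\mathbb E\hat x_k^2$ is bounded, $\mathbb E\bar e_k^2$ grows at least like $4^k$. This occurs for arbitrarily small $\eta$.

### C. Loss of lock in Theorem 1 cannot be ignored

Take the phase tracker $f(x)=x$, $h(x)=\eta^{-1}(\sin\eta x,\cos\eta x)^T$, with $Q=1$ and $R=I$. A1 holds with $D_k=H_k^{\circ T}$ and $L_k=-1$, and A2 holds with $\rho=\theta/\eta$.

Let $\Sigma_0>0$ solve $\Sigma_0=1+\alpha$, where $\alpha=\Sigma_0/(1+\Sigma_0)$. Since $h''\perp h'$, the gain is $\alpha H_k^T$, and

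$$e_{k+1}=e_k-\alpha\eta^{-1}\sin(\eta e_k)+\alpha H_k^Tv_k-w_k.$$

This is a Feller chain with a positive transition density, and its kernel commutes with translation by $2\pi/\eta$. If $\mathbb Ee_k^2$ were bounded, the chain would have an invariant probability measure. That measure would be unique, hence invariant under the translation, which is impossible. So the indicator in Theorem 1 is needed. This is the familiar cycle slipping of phase-locked loops.

## VI. Summary

At small curvature, detectability and stabilizability of the forward model suffice for the stability of both the SOEKF and the implemented I-SOEKF. Under the same conditions, the I-SOEKF matches the exact posterior of the adversary's estimate to order $\eta$, and no Gaussian filter does better in general. The guarantees last for all time in nearly affine models and for an exponentially long time otherwise. A projection extends them to all time whenever the forward filter has bounded covariance and bounded fourth error moments.

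## Appendix A: Proof of Theorem 1

In the appendices, $\theta\le1$, and $C$ and $\lambda<1$ are structural constants that may increase finitely many times. This absorbs polynomial factors such as the one in $k\lambda^k$. The notation $O(\cdot)$ hides a structural constant.

### A. Preliminaries

**Lemma 1.** *If $\{M_k\}$ is $(\beta_1,\lambda_1)$-stable and $\|E_k\|\le t$, then $\{M_k+E_k\}$ is $(\beta_1,\lambda_1+\beta_1t)$-stable.*

*Proof:* Expand a product of $N$ factors. A term with $m$ factors $E_k$ has norm at most $\beta_1^{m+1}t^m\lambda_1^{N-m}$. These bounds sum to $\beta_1(\lambda_1+\beta_1t)^N$. ∎

Consider Riccati steps with data $(F_k,H_k,Q_k,R,\Omega_k)$ for $k_0\le k<k_1\le\infty$, and put $A_k=F_k-K_kH_k$. We call this recursion *regular* if its data, gains and covariances (including $\Sigma_{k_1}$ when $k_1<\infty$) have norm at most $C$, and $\{A_k\}$ is $(C,\lambda)$-stable. For $\Omega_k=0$, the next lemma is a result of Anderson and Moore [14].

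**Lemma 2.** *Let $F_k,H_k,Q_k,D_k,L_k$ and $\Sigma_{k_0}$ have norm at most $\beta_1$. Let $\{F_k-D_kH_k\}$ and $\{F_k+Q_k^{1/2}L_k\}$ be $(\beta_1,\lambda_1)$-stable with $\lambda_1<1$. There is $\omega>0$ such that the recursion is regular whenever $0\preceq\Omega_k\preceq\omega\|\Sigma_k\|^2I$ for all $k$. The number $\omega$ and the regularity constants depend only on $\beta_1,\lambda_1,R$.*

*Proof:* Put $c_1=\beta_1+\beta_1^2\|R\|+1+\beta_1^2$. If $\|\Omega_k\|\le1$, then (4) with $D=D_k$ gives

$$\Sigma_{k+1}\preceq(F_k-D_kH_k)\Sigma_k(F_k-D_kH_k)^T+c_1I.$$

So if $\|\Omega_j\|\le1$ for all $j<k$, then $\|\Sigma_k\|\le\sigma:=\beta_1^2\big(\beta_1+c_1/(1-\lambda_1^2)\big)$. With $\omega=\sigma^{-2}$, this gives $\|\Omega_k\|\le1$, and both bounds hold throughout by induction. The gains are bounded because $S\succeq R$ in (3).

It remains to prove stability. Put

$$M_k=F_k+Q_k^{1/2}L_k,\qquad B_k=[Q_k^{1/2},\ K_kR^{1/2}],\qquad N_k=\begin{bmatrix}L_k\\R^{-1/2}H_k\end{bmatrix}.$$

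Then $A_k=M_k-B_kN_k$, and (4) gives $A_k\Sigma_kA_k^T+B_kB_k^T\preceq\Sigma_{k+1}$.

Let $V_{k_0}=I$ and $V_{k+1}=M_kV_kM_k^T+I$, so that $I\preceq V_k\preceq\bar vI$ with $\bar v=\beta_1^2/(1-\lambda_1^2)$. Young's inequality gives

$$A_kV_kA_k^T\preceq\Big(1+\frac1{2\bar v}\Big)M_kV_kM_k^T+c_2B_kB_k^T\preceq V_{k+1}-\tfrac12I+c_2B_kB_k^T,$$

where $c_2=(1+2\bar v)\bar v\beta_1^2(1+\|R^{-1}\|)$. Hence $X_k=V_k+c_2\Sigma_k$ satisfies $I\preceq X_k\preceq c_3I$ with $c_3=\bar v+c_2\sigma$, and

$$A_kX_kA_k^T\preceq X_{k+1}-\tfrac12I\preceq\Big(1-\frac1{2c_3}\Big)X_{k+1}.$$

Iterating gives $\|A_{k-1}\cdots A_j\|^2\le c_3\big(1-1/(2c_3)\big)^{k-j}$. ∎

### B. Proof of the theorem

By A2 and the integral mean value formula, for $\|x-x_k\|\le\rho$,

$$\psi(x)-\psi(x_k)=(\nabla\psi(x)+E)(x-x_k)\quad\text{with }\|E\|\le2\theta.\tag{10}$$

Fix a realization and let $k<\tau_0$. Then $F_k,H_k$ are within $\theta$ of $F^\circ_k,H^\circ_k$. For small $\theta$, Lemma 1 shows that they satisfy the hypotheses of Lemma 2 with the matrices $D_k,L_k$ of A1 and $\lambda_1=(1+\lambda_0)/2$. The condition on $\Omega_k$ follows from (2) and $\eta\le\theta$. So the forward recursion is regular on $0\le k<\tau_0$, with constants that remain valid when $\theta$ is decreased further.

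From (1), (2) and (5),

$$e_{k+1}=f(\hat x_k)-f(x_k)-K_k\big(h(\hat x_k)-h(x_k)\big)+K_kv_k-w_k+O(\eta).\tag{11}$$

By (10), the terms in $f$ and $h$ equal $(A_k+E_k)e_k$ with $\|E_k\|\le C\theta$. Decrease $\theta$ so that $\{A_k+E_k\}$ is $(C,\lambda)$-stable by Lemma 1. With $\nu_j=1+\|w_j\|+\|v_j\|+\|\epsilon_j\|$, we obtain

$$\|e_k\|\le C\big(\lambda^k\|e_0\|+Z_k\big),\qquad Z_k=\sum_{j<k}\lambda^{k-1-j}\nu_j,\qquad k\le\tau_0.\tag{12}$$

The $\nu_j$ are identically distributed with Gaussian tails, and the weights in $(1-\lambda)Z_k$ sum to at most one. Jensen's inequality gives $\mathbb E\exp(c_4Z_k^2)\le2$ for a structural $c_4>0$ and all $k$. The mean-square bound follows from (12).

If $C\|e_0\|\le\rho/2$, then $\tau_0\ge1$, and $\tau_0=j$ forces $Z_j>\rho/(2C)$. Markov's inequality and a union bound over $1\le j\le k$ complete the proof. ∎

## Appendix B: Proof of Theorem 2

Let $k<\tau$. Since $\|u_k\|\le\rho$, the argument of Appendix A shows that the replica recursion is regular. Its closed-loop matrix is $\nabla\varphi_k(z_k)$, which is exactly the transition matrix of the inverse recursion.

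The inverse recursion therefore satisfies the hypotheses of Lemma 2 with $D_k=0$ and $L_k=0$, whatever the ranks of $\nabla g$ and $K'_k$. Also $\|\nabla^2\varphi_k(z_k)\|\le C\eta$, so (2) gives the condition on $\bar\Omega_k$ for small $\theta$. Thus the inverse recursion is regular. Denote its closed-loop matrix by $\bar A_k=\nabla\varphi_k(z_k)-\bar K_k\nabla g(z_k)$.

Subtracting $x_{k+1}$ from (6) gives

$$u_{k+1}=\varphi_k(z_k)-\varphi_k(x_k)-\bar K_k\big(g(z_k)-g(x_k)\big)+\bar K_k\big(a_k-g(x_k)\big)-w_k+O(\eta).\tag{13}$$

The unknown gain $K_k$ does not appear in (13). By (10), the terms before $\bar K_k(a_k-g(x_k))$ equal $(\bar A_k+\bar E_k)u_k$ with $\|\bar E_k\|\le C\theta$. Further, $\|a_k-g(x_k)\|\le C\|e_k\|+\|\epsilon_k\|$. After a final decrease of $\theta$, Lemma 1 yields

$$\|u_k\|\le C\Big(\lambda^k\|u_0\|+\sum_{j<k}\lambda^{k-1-j}\big(\|e_j\|+\nu_j\big)\Big),\qquad k\le\tau.\tag{14}$$

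Since $\tau\le\tau_0$, we may insert (12) to get

$$\|e_k\|+\|u_k\|\le C(\lambda^kd+Z_k),\qquad k\le\tau.\tag{15}$$

As $\bar e_k=e_k-u_k$, both claims follow as in Appendix A. ∎

## Appendix C: Proof of Theorem 3

### A. Preliminaries

**Lemma 3.** *Consider two regular recursions on the same interval and with the same $R$, the second marked by a star. Let*

$$r_k=\|F_k-F^*_k\|+\|H_k-H^*_k\|+\|Q_k-Q^*_k\|+\|\Omega_k-\Omega^*_k\|.$$

*Then, for $k_0\le k<k_1$,*

$$\|\Sigma_k-\Sigma^*_k\|+\|K_k-K^*_k\|\le C\Big(\lambda^{k-k_0}\|\Sigma_{k_0}-\Sigma^*_{k_0}\|+\sum_{j=k_0}^k\lambda^{k-j}r_j\Big).$$

*Proof:* Let $J_k,J^*_k$ be the maps $J$ for the two sets of data. By (4) and boundedness,

$$\Sigma_{k+1}\preceq J_k(K^*_k,\Sigma_k)\preceq J^*_k(K^*_k,\Sigma_k)+Cr_kI=\Sigma^*_{k+1}+A^*_k(\Sigma_k-\Sigma^*_k)A_k^{*T}+Cr_kI.$$

Iterating bounds $\Sigma_k-\Sigma^*_k$ from above. Exchanging the two recursions bounds it from below. Finally, the gain in (3) is Lipschitz in $(F,H,\Omega,\Sigma)$ on bounded sets, because $S\succeq R$. ∎

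We next define two *reference* recursions, which depend only on the trajectory.

- The first has data $(F^\circ_k,H^\circ_k,Q,R,0)$ and starts at $\Sigma_0$. Its gain is $K^\circ_k$, and $A^\circ_k=F^\circ_k-K^\circ_kH^\circ_k$.
- The second has data $(A^\circ_k,G^\circ_k,K^\circ_kRK_k^{\circ T},\bar R,0)$ and starts at $P_0=0$. Its covariance is $P_k$, its gain is $\bar K^\circ_k$, and $\bar A^\circ_k=A^\circ_k-\bar K^\circ_kG^\circ_k$.

Both are regular for all time by Lemma 2. Given a perturbation $\{s_k\}$, set $\ell_0=m_0=e_0$ and

$$\begin{aligned}\ell_{k+1}&=A^\circ_k\ell_k+K^\circ_kv_k-w_k,\qquad o_k=G^\circ_k\ell_k+s_k+\epsilon_k,\\ m_{k+1}&=A^\circ_km_k-w_k+\bar K^\circ_k(o_k-G^\circ_km_k).\end{aligned}\tag{16}$$

Given the trajectory, $w_k$ is a known input. If $s\equiv0$, the posterior of $\ell_k$ given $o_0,\dots,o_{k-1}$ is $\mathcal N(m_k,P_k)$. The next lemma shows that this conclusion is robust, uniformly in time, to any causal perturbation.

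We use Talagrand's inequality [15]: for every probability measure $\varpi$ and every $\Gamma\succeq0$,

$$\mathcal W^2\big(\varpi,\mathcal N(0,\Gamma)\big)\le2\|\Gamma\|\,\mathrm{KL}\big(\varpi\,\|\,\mathcal N(0,\Gamma)\big).\tag{17}$$

The case of general $\Gamma$ follows from $\Gamma=I$ by a linear change of variables on the range of $\Gamma$. Coupling one coordinate at a time is an idea of Marton [16]. We apply it to martingale increments, whose variances decay fast enough to offset the growth of relative entropy with time.

**Lemma 4.** *Fix the trajectory. Let each $s_i$ be a square-integrable function of $\{v_j,\epsilon_j\}_{j<i}$. For every $k$, on an enlarged probability space, there is $\xi\sim\mathcal N(0,P_k)$ that is independent of $o_0,\dots,o_{k-1}$ and satisfies*

$$\mathbb E\|\ell_k-m_k-\xi\|^2\le C\sum_{i<k}\lambda^{k-i}\,\mathbb E\|s_i\|^2.$$

*Proof:* Let $\mathbb P$ be the law of $\{v_j,o_j\}_{j<k}$, and let $\mathbb P^\circ$ be the Gaussian law of these variables when $s\equiv0$. The vectors $\ell_k$ and $m_k$ are the same affine functions of these variables under both laws. For $0\le j\le k$, put

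$$\mathcal F_j=\sigma(v_i,o_i:i<j),\qquad\mathcal H_j=\sigma(v_0,\dots,v_{j-1},o_0,\dots,o_{k-1})\supseteq\mathcal F_j.$$

*Increments.* Let $\mu_j$ be the affine function $\mathbb E^\circ[\ell_k|\mathcal H_j]$, and let $\Delta_j=\mu_{j+1}-\mu_j$. Since $\mu_0=m_k$ and $\mu_k=\ell_k$, we have the identity $\ell_k-m_k=\sum_{j<k}\Delta_j$. Under $\mathbb P^\circ$, the increment $\Delta_j$ is independent of $\mathcal H_j$ and has law $\mathcal N(0,\Gamma_j)$, where

$$\Gamma_j=\mathrm{Cov}^\circ(\ell_k|\mathcal H_j)-\mathrm{Cov}^\circ(\ell_k|\mathcal H_{j+1}).$$

The field $\mathcal F_j$ determines $\ell_j$ and is independent of the later noises. So $\mathrm{Cov}^\circ(\ell_k|\mathcal H_j)$ is the value at time $k$ of the second reference recursion restarted from zero at time $j$. The recursions restarted at $j$ and at $j+1$ are regular by Lemma 2, and they have the same data from time $j+1$ on. Lemma 3 gives

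$$\|\Gamma_j\|\le C\lambda^{k-j}.\tag{18}$$

*Entropy.* By induction, $s_i$ and $\epsilon_0,\dots,\epsilon_{i-1}$ are $\mathcal F_i$-measurable. Given $\mathcal F_i$, the pair $(v_i,o_i)$ is Gaussian with covariance $\mathrm{diag}(R,\bar R)$ under both laws, and the means differ by $(0,s_i)$. By the chain rule for relative entropy,

$$\mathbb E\,\mathrm{KL}\big(\mathbb P(\cdot|\mathcal H_j)\,\|\,\mathbb P^\circ(\cdot|\mathcal H_j)\big)\le\mathbb E\,\mathrm{KL}\big(\mathbb P(\cdot|\mathcal F_j)\,\|\,\mathbb P^\circ(\cdot|\mathcal F_j)\big)=\frac12\sum_{i=j}^{k-1}\mathbb E\big[s_i^T\bar R^{-1}s_i\big].$$

Passing to the law of $\Delta_j$ can only decrease the left side. With (17) and (18), this gives

$$\mathbb E\,\mathcal W^2\big(\mathbb P(\Delta_j\in\cdot\,|\mathcal H_j),\ \mathcal N(0,\Gamma_j)\big)\le C\lambda^{k-j}\sum_{i=j}^{k-1}\mathbb E\|s_i\|^2.\tag{19}$$

*Coupling.* Take uniform variables $U_0,\dots,U_{k-1}$, independent of each other and of everything else. Optimal couplings can be chosen measurably [17, Corollary 5.22]. Hence there is $\xi_j$, measurable with respect to $\mathcal H_{j+1}\vee\sigma(U_j)$, such that given $\mathcal H_j$ the pair $(\Delta_j,\xi_j)$ is an optimal coupling of the two laws in (19).

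Then $\xi_j\sim\mathcal N(0,\Gamma_j)$ is independent of $\mathcal H_j\vee\sigma(U_0,\dots,U_{j-1})$. This field contains $\mathcal H_0$ and determines $\xi_0,\dots,\xi_{j-1}$. So $\xi=\sum_j\xi_j$ is independent of $\mathcal H_0$ and is centered Gaussian with covariance $\sum_j\Gamma_j=P_k$.

By (19) and the Minkowski and Cauchy–Schwarz inequalities,

$$\mathbb E\Big\|\sum_{j<k}(\Delta_j-\xi_j)\Big\|^2\le C\sum_{j<k}\lambda^{(k-j)/2}\sum_{i=j}^{k-1}\mathbb E\|s_i\|^2\le C\sum_{i<k}\lambda^{(k-i)/2}\,\mathbb E\|s_i\|^2.\qquad∎$$

### B. Proof of the theorem

Write $|X_k|_q=(\mathbb E[\|X_k\|^q\mathbf 1_{k<\tau}])^{1/q}$ and $\gamma_k=\eta+\lambda^k(1+d)^2$. Since $\mathbf 1_{k<\tau}\le\mathbf 1_{j<\tau}$ for $j\le k$, Minkowski's inequality applies to sums over earlier times in these norms. By (15),

$$|e_k|_4+|u_k|_4\le C(1+\lambda^kd).\tag{20}$$

*1) Gains.* We apply Lemma 3 three times on $0\le k<\tau$.

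- For the forward and first reference recursions, the initial values agree and $r_k\le C\eta(1+\|e_k\|)$.
- For the replica and first reference recursions, $r_k\le C\eta(1+\|u_k\|)$.
- For the inverse and second reference recursions, $r_k\le C\eta(1+\|u_k\|)+C\|K'_k-K^\circ_k\|$.

The first comparison gives

$$\|K_k-K^\circ_k\|\le C\eta\sum_{j\le k}\lambda^{k-j}(1+\|e_j\|).\tag{21}$$

Let $\kappa_k=\|K_k-K^\circ_k\|+\|K'_k-K^\circ_k\|+\|\bar K_k-\bar K^\circ_k\|+\|\bar A_k-\bar A^\circ_k\|$. The three comparisons and (20) yield

$$|\kappa_k|_4\le C\big(\eta+\lambda^k(1+d)\big).\tag{22}$$

*2) Linearization.* In (16), take

$$s_k=\big(g(\hat x_k)-g(x_k)-G^\circ_k\ell_k\big)\mathbf 1_{k<\tau}.$$

Given the trajectory, $s_k$ is a function of $\{v_j,\epsilon_j\}_{j<k}$. For $k<\tau$, we have $o_k=a_k-g(x_k)$ and $\|o_k\|\le C\|e_k\|+\|\epsilon_k\|$.

Expand (11) and (13) about $x_k$ and subtract (16). For $k<\tau$,

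$$\begin{aligned}e_{k+1}-\ell_{k+1}&=A^\circ_k(e_k-\ell_k)+(K_k-K^\circ_k)(v_k-H^\circ_ke_k)+O\big(\eta(1+\|e_k\|^2)\big),\\ u_{k+1}-m_{k+1}&=\bar A^\circ_k(u_k-m_k)-(K'_k-K^\circ_k)H^\circ_ku_k+(\bar K_k-\bar K^\circ_k)(o_k-G^\circ_ku_k)+O\big(\eta(1+\|u_k\|^2)\big).\end{aligned}$$

By (20), (22) and Hölder's inequality, every forcing term has $|\cdot|_2$-norm at most $C\gamma_k$. Both $\{A^\circ_k\}$ and $\{\bar A^\circ_k\}$ are stable, and the initial differences are $0$ and $-\bar e_0$. Also $s_k=G^\circ_k(e_k-\ell_k)+O(\eta\|e_k\|^2)$ for $k<\tau$. Therefore

$$|e_k-\ell_k|_2+|u_k-m_k|_2+\big(\mathbb E\|s_k\|^2\big)^{1/2}\le C\gamma_k.$$

Let $\mathcal O_k$ be generated by the trajectory and $o_0,\dots,o_{k-1}$. Apply Lemma 4 conditionally on the trajectory and then average. We obtain $\xi$ whose law given $\mathcal O_k$ is $\mathcal N(0,P_k)$, with $\mathbb E\|\ell_k-m_k-\xi\|^2\le C\gamma_k^2$. Since $\bar e_k=e_k-u_k$,

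$$\mathbb E\big[\|\bar e_k-\xi\|^2\mathbf 1_{k<\tau}\big]\le C\gamma_k^2.\tag{23}$$

*3) Conditioning on lock.* On $\{\tau>k\}$, the data generating $\mathcal O_k$ and $\mathcal Y_k$ determine each other. So $\pi_k$ is also the law of $\hat x_k$ given $\mathcal O_k$ and $\{\tau>k\}$. Let $\varpi$ be the law of $\xi$ under the same conditioning, and let $\pi^0_k$ be $\pi_k$ translated by $-z_k$. The conditional law of $(\bar e_k,\xi)$ couples $\pi^0_k$ and $\varpi$. Hence (23) gives

$$\mathbb E\big[\mathcal W^2(\pi^0_k,\varpi)\mathbf 1_{k<\tau}\big]\le C\gamma_k^2.\tag{24}$$

Put $q=\mathbb P(\tau>k|\mathcal O_k)$. The density of $\varpi$ with respect to $\mathcal N(0,P_k)$ is at most $1/q$. By (17) and $q\log(1/q)\le1-q$,

$$\mathbb E\big[\mathcal W^2(\varpi,\mathcal N(0,P_k))\mathbf 1_{k<\tau}\big]\le C\,\mathbb E[q\log(1/q)]\le C\,\mathbb P(\tau\le k).\tag{25}$$

*4) Covariances.* The matrices $P_k$ and $\bar\Sigma_k$ may be singular, so a bound on their difference would lose a square root. We couple the two Gaussians directly.

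Freeze a realization with $k<\tau$. Take fresh independent vectors $v'_j\sim\mathcal N(0,R)$, $\epsilon'_j\sim\mathcal N(0,\bar R)$, $\chi_j\sim\mathcal N(0,\bar\Omega_j)$ and $\zeta_0\sim\mathcal N(0,\bar\Sigma_0)$. With $\zeta^\circ_0=0$, define

$$\zeta_{j+1}=\bar A_j\zeta_j+K'_jv'_j-\bar K_j\epsilon'_j+[I,\,-\bar K_j]\chi_j,\qquad\zeta^\circ_{j+1}=\bar A^\circ_j\zeta^\circ_j+K^\circ_jv'_j-\bar K^\circ_j\epsilon'_j.$$

By (4), $\zeta_j\sim\mathcal N(0,\bar\Sigma_j)$ and $\zeta^\circ_j\sim\mathcal N(0,P_j)$. Their difference obeys a recursion with matrix $\bar A^\circ_j$ and a forcing term whose root mean square is at most $C(\kappa_j+\eta)$. Thus

$$\mathcal W\big(\mathcal N(0,P_k),\mathcal N(0,\bar\Sigma_k)\big)\le C\Big(\lambda^k+\sum_{j<k}\lambda^{k-j}(\kappa_j+\eta)\Big).$$

By (22), the right side has $|\cdot|_2$-norm at most $C\gamma_k$. Combining this with (24) and (25) by the triangle inequality proves (7).

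*5) Consequences.* Let $z^*_k$ be the mean of $\pi_k$. For every $\mathcal Y_k$-measurable $\tilde z$,

$$\mathbb E\big[\|\hat x_k-\tilde z\|^2\mathbf 1_{k<\tau}\big]=\mathbb E\big[\|\hat x_k-z^*_k\|^2\mathbf 1_{k<\tau}\big]+\mathbb E\big[\|z^*_k-\tilde z\|^2\mathbf 1_{k<\tau}\big].$$

Since $\|z^*_k-z_k\|\le\mathcal W(\pi_k,\mathcal N(z_k,\bar\Sigma_k))$, this gives (8).

The distances of $\pi_k$ and $\mathcal N(z_k,\bar\Sigma_k)$ from the point mass at $z_k$ are, respectively, the conditional root mean square of $\bar e_k$ and $(\mathrm{Tr}\,\bar\Sigma_k)^{1/2}$. The triangle inequalities for $\mathcal W$ and for $|\cdot|_2$ then give (9). ∎

## Appendix D: Proof of Theorem 4

A2 holds with $\rho=\theta/\eta$, and now $\|u_k\|\le\rho$ for all $k$. By Appendix B, the replica and inverse recursions are regular for all time.

*1)* Let $\tilde u_{k+1}$ denote the right side of (13). The projection gives $u_{k+1}=t_k\tilde u_{k+1}$ for a scalar $t_k\in(0,1]$. Such scalars do not increase the norm of any matrix product. Also $\|a_k-g(x_k)\|\le\beta\|e_k\|+\|\epsilon_k\|$ for all $k$. Hence (14) holds for all $k$. The Cauchy–Schwarz inequality and $\bar e_k=e_k-u_k$ give the first claim.

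*2)* We repeat Appendix C-B with $\tau$ replaced by $\infty$. The bound (20) follows from the fourth-moment hypothesis and (14). The gain $K_k$ is bounded and the forward terms $b_f,b_h$ are $O(\eta)$, because $F_k,H_k,\Sigma_k$ are bounded. The Taylor expansions hold globally. Two further points need checking.

First, (21) remains valid although $e_k$ may leave the ball. If $\|e_j\|\le\rho$ for all $j\le k$, nothing changes. Otherwise, let $i\le k$ be the last time with $\|e_i\|>\rho$, so that $1\le\eta\|e_i\|/\theta$. If $i=k$, then (21) follows from the boundedness of the gains. If $i<k$, then Lemma 2 and $\|\Sigma_{i+1}\|\le\beta$ show that the forward recursion is regular on $i+1\le j\le k$. Lemma 3 on this interval gives

$$\|K_k-K^\circ_k\|\le C\lambda^{k-i}+C\eta\sum_{j=i+1}^k\lambda^{k-j}(1+\|e_j\|).$$

The first term is at most $C\eta\lambda^{k-i}\|e_i\|/\theta$. Since $\theta$ is structural, (21) follows.

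Second, the projection adds a forcing term to the recursion for $u_k-m_k$. Its norm is

$$\big(\|\tilde u_{k+1}\|-\rho\big)_+\le\|\tilde u_{k+1}\|^2/\rho\le C\eta\big(\|u_k\|+\|e_k\|+\nu_k\big)^2.$$

By (20), its root mean square is at most $C\gamma_k$, like that of the other forcing terms. The rest of the proof applies unchanged, with $q=1$ in (25). ∎
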